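Claude

*Autonomous unpublished manuscript*

*Research Note*

# Speed-Up under Potential-Based Shaping for Stationary Correlated Equilibria of General-Sum Stochastic Games

## Abstract

We determine how much potential-based shaping can reduce the number of simulator samples needed to learn a stationary $\varepsilon$-correlated equilibrium of an $n$-player stochastic game with $S\ge2$ states. The discount factor and the number of actions per player are fixed, $n$ is large and $\varepsilon$ is small. We prove that every game has a potential under which independent learners, each seeing only its own immediate shaped reward, need $O(S\varepsilon^{-4}\log(nS))$ samples. This potential depends on the game and is assumed to be given. Without it, the worst-case sample complexity is $\exp(\Theta(\min\{n,\varepsilon^{-2}\log S\}))$, up to a polynomial factor. Thus the speed-up can be exponential in the number of players even with two states, but it is polynomial at every fixed accuracy.

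## 1. Introduction

A reinforcement learner has to connect its present actions with rewards that arrive later. In a stochastic game this task is circular. The worth of the next state depends on how the other players act there, and their choices depend on the worth of the states that follow. Reward shaping tries to shorten learning by supplying an estimate of this worth in advance.

Ng, Harada, and Russell (1999) showed that shaping rewards derived from a potential preserve the optimal policies of a Markov decision process (MDP). Wiewiora (2003) related these rewards to the initialization of Q-values. Gupta et al. (2022) proved that shaping can lower sample complexity in MDPs. With a simulator, any such gain is at most polynomial, because an MDP can be solved from polynomially many samples (Kearns & Singh, 1999).

For general-sum stochastic games, Lu, Schwartz, and Givigi (2011) and Devlin and Kudenko (2011) proved that potential-based shaping preserves Nash equilibria. Lu et al. also observed that, when the potential is an equilibrium value function, the action values equal the immediate shaped rewards. They suggested that shaping could therefore accelerate learning, but did not prove a speed-up.

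To measure a speed-up, we need to know the cost of learning without shaping. Nash equilibria require exponentially many samples in the number of players even when there is one state (Rubinstein, 2016). Correlated equilibria of one-state games are easy to learn, so they isolate the difficulty that comes from delayed rewards. Song, Mei, and Bai (2022) and Jin, Liu, Wang, and Yu (2021) learned non-Markov correlated equilibria from polynomially many samples. Li et al. (2022) and Daskalakis, Golowich, and Zhang (2023) did so for nonstationary Markov coarse correlated equilibria. For stationary equilibria, Daskalakis et al., Jin, Muthukumar, and Sidford (2023), and Farina et al. (2026) proved PPAD-hardness. Those hardness results concern computation in a known game and do not determine the number of samples.

In this note we study stationary correlated equilibria, with a fixed discount factor and a fixed number of actions per player. We prove that every game has a potential under which myopic, independent learners succeed with polynomially many samples. We then give upper and lower bounds for all algorithms that have a simulator but no potential. For large $n$, small $\varepsilon$ and every $S\ge2$, the bounds match up to a polynomial factor and a constant in the exponent. Two cases illustrate the result.

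- With two states and $\varepsilon=n^{-1/2}$, shaping reduces the worst-case number of samples from $e^{\Theta(n)}$ to $O(n^2\log n)$.
- At a fixed small $\varepsilon$, learning without shaping takes polynomially many samples in $n$ and $S$. For many players, the degree in $S$ is $\Theta(\varepsilon^{-2})$. Shaping makes the dependence on $S$ nearly linear.

The proofs use several earlier ideas. Taking a fixed point in continuation values goes back to Fink (1964). That few independent players can influence a common signal is known from Fudenberg, Levine, and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2000). We simulate one random process from another by rejection sampling, as do Harsha et al. (2010), and we use a variant of soft covering (Wyner, 1975; Han & Verdú, 1993). Our lower bound passes information between states through continuation values, as do Daskalakis et al. (2023), and it rests on Rubinstein's query lower bound for fixed points.

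## 2. Framework of Learning in Stochastic Games

In this section we describe matrix games, stochastic games, shaping and the fixed-point problem. Each player $i$ has a set $A_i$ of $m\ge2$ actions, and $A=A_1\times\cdots\times A_n$. A distribution written in place of an action denotes an expectation.

### 2.1 Matrix Games

A matrix game has payoffs $u_i:A\to\mathbb R$. For a map $\psi:A_i\to A_i$, the *gain* of player $i$ at $a$ is $u_i(\psi(a_i),a_{-i})-u_i(a)$. A distribution on $A$ is a *$\delta$-correlated equilibrium* ($\delta$-CE) if all $nm^m$ gains have mean at most $\delta$.

We use a standard bandit learner (Stoltz, 2005; Blum & Mansour, 2007) for $T$ rounds and payoffs in $[-B,B]$. For each of its actions $b$, it keeps an exponential-weights distribution $p_b$ on $A_i$, initially uniform, with step size $\eta=\sqrt{2\ln m/T}$. It plays from the distribution $x_i$ that satisfies $x_i=\sum_bx_i(b)p_b$. After playing $a_i$ and receiving $y$, it draws a loss $\ell\in\{0,1\}$ with mean $(B-y)/(2B)$. It sets $\hat\ell(c)=\ell\,\mathbf 1\{c=a_i\}/x_i(c)$ and updates each $p_b$ with the loss vector $x_i(b)\hat\ell$.

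A *run* consists of $T$ rounds in which every player uses this learner, with independent randomness.

**Lemma 1.** *Suppose that, given the past and $a_i=b$, the payoff fed to player $i$ has mean $u_i(b,x_{-i})$ plus a term that depends only on the past. If $T\ge 8B^2m^2\ln m/\delta^2$, then the expected empirical distribution of a run is a $\delta$-CE of $u$.*

*Proof.* The exponential-weights inequality for nonnegative losses gives, for each $b$,
$$\sum_t x_i(b)\big[\langle p_b,\hat\ell\rangle-\hat\ell(\psi(b))\big]\le\frac{\ln m}{\eta}+\frac\eta2\sum_t x_i(b)^2\langle p_b,\hat\ell^{\,2}\rangle .$$
Sum over $b$ and take expectations. The left side becomes the expected total gain divided by $2B$. Since $\sum_bx_i(b)^2p_b\le x_i$ and $E\langle x_i,\hat\ell^{\,2}\rangle\le m$, the right side is at most $m\sqrt{2T\ln m}$. $\square$

### 2.2 Stochastic Games

A stochastic game has $S$ states, transition probabilities $P(s'|s,a)$, a discount factor $\gamma\in(0,1)$ and rewards $R_i(s,a,s')\in[-1,1]$ with means $r_i(s,a)$. We write $H=1/(1-\gamma)$. A stationary policy $\sigma$ assigns a distribution $\sigma_s$ on $A$ to each state. Its expected discounted return for player $i$ is $V_i^\sigma(s)$.

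Player $i$ deviates by applying a map $\psi_s:A_i\to A_i$ to its recommended action in each state $s$. The policy $\sigma$ is an *$\varepsilon$-CE* if no such deviation raises that player's value by more than $\varepsilon$ from any state. It is an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if this holds for the deviations in which every $\psi_s$ is constant. The latter is the perfect CCE of Daskalakis et al. (2023). Every stationary Nash equilibrium satisfies both conditions.

A *sample* at a chosen pair $(s,a)$ returns $s'\sim P(\cdot|s,a)$ and the $n$ rewards. Let $N_{\rm CE}(n,S,\varepsilon)$ be the least number of adaptively chosen samples with which some randomized algorithm outputs an $\varepsilon$-CE, with probability at least $3/4$, in every game. We define $N_{\rm CCE}$ in the same way, so $N_{\rm CCE}\le N_{\rm CE}$. Computation is unrestricted.

### 2.3 Shaped Matrix Games

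A *potential* is an array $\Phi=(\Phi_i(s))\in[-H,H]^{nS}$. The shaped reward is $R_i(s,a,s')+\gamma\Phi_i(s')-\Phi_i(s)$. Its mean defines a matrix game at each state:
$$u_i^\Phi(s,a)=r_i(s,a)+\gamma\sum_{s'}P(s'|s,a)\Phi_i(s')-\Phi_i(s).\tag{1}$$
Since $1+\gamma H=H$, the shaped rewards and all gains in these games lie in $[-2H,2H]$. The next lemma is a quantitative form of policy invariance.

**Lemma 2.** *Suppose that each $\sigma_s$ is a $\delta_1$-CE of $u^\Phi(s,\cdot)$ and that $|u_i^\Phi(s,\sigma_s)|\le\delta_2$ for all $i$ and $s$. Then $\sigma$ is an $H(\delta_1+2\delta_2)$-CE of the original game.*

*Proof.* The shaping terms telescope. Hence, under any policy, the expected discounted sum of $u_i^\Phi$ from $s$ equals the original value minus $\Phi_i(s)$. This sum is at least $-H\delta_2$ under $\sigma$ and at most $H(\delta_1+\delta_2)$ under a deviation. $\square$

### 2.4 Approximate Fixed Points

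For a vector $x$, let $\|x\|$ be the root mean square of its coordinates. We use the following result.

**Fact** (Rubinstein, 2016). *There are constants $\lambda\ge1$ and $\rho,c_0>0$ such that the following holds for all large $d$. Suppose a randomized algorithm has oracle access to a map $f:[-1,1]^d\to[-1,1]^d$ that is $\lambda$-Lipschitz in $\|\cdot\|$. If, for every such $f$, it finds $x$ with $\|f(x)-x\|\le\rho$ with probability at least $2/3$, then it makes at least $2^{c_0d}$ queries in the worst case.*

This is the oracle form, after rescaling the cube, of the construction in Section 3 of that paper, which underlies its Corollary 1.9. See also Babichenko and Rubinstein (2017). It strengthens the maximum-norm bounds of Hirsch, Papadimitriou, and Vavasis (1989) and Babichenko (2016). We take $\lambda$ to be an integer.

## 3. Learning with and without Potential-Based Shaping

Throughout this section, $0<\varepsilon\le1$ and
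$$\delta=\frac{\varepsilon}{10H},\qquad B=2H,\qquad T=\Big\lceil\frac{32H^2m^2\ln m}{\delta^2}\Big\rceil,\qquad J=\Big\lceil\frac{8H^2}{\delta^2}\ln(16nSm^m)\Big\rceil .$$
In *myopic learning with potential $\Phi$*, the players perform $J$ independent runs at each state, and each player is fed only its own immediate shaped reward. The output $\hat\sigma_s$ is the empirical distribution of the $JT$ joint actions played at $s$. No player estimates a value function or observes another player's action.

**Theorem 1.** *Fix $m\ge2$ and $\gamma\in(0,1)$, and let*
$$\mathcal E=\min\{n,\ \varepsilon^{-2}\ln S\}.$$
*There are positive constants $c,C,n_0,\varepsilon_0$, depending only on $m$ and $\gamma$, such that the following hold for all $n\ge n_0$, $S\ge2$ and $\varepsilon\le\varepsilon_0$.*

- *(With shaping) Every game has a potential $\Phi^*$ with the following property. Myopic learning with any potential $\Phi$ satisfying $\|\Phi-\Phi^*\|_\infty\le c\varepsilon^3/n$ outputs an $\varepsilon$-CE of the original game with probability at least $3/4$. It uses at most $CS\varepsilon^{-4}\ln(nS)$ samples.*
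- *(Upper bound without shaping) $N_{\rm CE}(n,S,\varepsilon)\le(nS/\varepsilon)^C\,e^{C\mathcal E}$.*
- *(Lower bound without shaping) $N_{\rm CCE}(n,S,\varepsilon)\ge e^{c\mathcal E}$.*

### 3.1 Proof of the Bound with Shaping

Let $\mu_s^\Phi$ be the expected empirical distribution of one run at $s$. By Lemma 1, it is a $\delta$-CE of $u^\Phi(s,\cdot)$.

The potential enters a run only through its $nT$ binary losses. Changing $\Phi$ by $\zeta$ in the maximum norm changes each conditional loss probability by at most $\zeta/(2H)$. By coupling, the law of the run changes by at most $nT\zeta/(2H)$ in total variation. In particular, $\mu^\Phi_s$ is continuous in $\Phi$.

By (1), the continuous map
$$\Phi\ \longmapsto\ \big(\Phi_i(s)+u_i^\Phi(s,\mu_s^\Phi)\big)_{i,s}$$
sends $[-H,H]^{nS}$ into itself. Brouwer's theorem gives a potential $\Phi^*$ with
$$u_i^{\Phi^*}(s,\mu_s^{\Phi^*})=0\quad\text{for all }i,s.\tag{2}$$

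Let $\|\Phi-\Phi^*\|_\infty\le\delta/(2nT)$. This radius has order $\varepsilon^3/n$. Consider the payoffs and gains of the games $u^{\Phi^*}(s,\cdot)$. They form at most $2nSm^m$ functions with values in $[-2H,2H]$. Their means under $\mu^\Phi$ and $\mu^{\Phi^*}$ differ by at most $\delta$.

Apply Hoeffding's inequality to the $J$ runs. Each mean under $\hat\sigma$ is within $\delta$ of the mean under $\mu^\Phi$, except with probability $2e^{-J\delta^2/(8H^2)}$. Thus, with probability at least $3/4$, Lemma 2 applies to $\hat\sigma$ and $\Phi^*$ with $\delta_1=3\delta$ and $\delta_2=2\delta$. It follows that $\hat\sigma$ is an $\varepsilon$-CE. The number of samples is $SJT$. $\square$

### 3.2 Proof of the Upper Bound without Shaping

We replace the shaping term by fair coin flips. We show that the coins imitate any given potential with probability about $S^{-T/2}$, however many players there are. The reason is the following bound on influence.

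**Lemma 3.** *Let $x$ be a product distribution on $A$. Let $\omega_i(b)$ be the total variation distance between $P(\cdot|s,b,x_{-i})$ and $P(\cdot|s,x)$. Then*
$$\sum_i\sum_bx_i(b)\,\omega_i(b)^2\le\tfrac12\ln S .$$

*Proof.* Draw $a\sim x$ and $s'\sim P(\cdot|s,a)$. By Pinsker's inequality, the inner sum is at most half the mutual information $I(a_i;s')$. The actions are independent, so $\sum_iI(a_i;s')\le I(a;s')\le\ln S$. $\square$

**Blind runs.** In a *blind run* at $s$, player $i$ is fed $R_i+2\gamma H\xi_{i,t}$ in round $t$, where the $\xi_{i,t}$ are independent fair signs. This payoff lies in $[-2H,2H]$. Let $\mathbf P$ be the law of a blind run. It does not involve a potential.

For the analysis, fix a potential $\Phi$. Let $x_t$ be the product distribution used in round $t$, and define
$$g_{i,t}(b)=\frac1{2H}\sum_{s'}\big[P(s'|s,b,x_{-i,t})-P(s'|s,x_t)\big]\Phi_i(s'),\qquad \Lambda=\prod_{t,i}\big(1+\xi_{i,t}\,g_{i,t}(a_{i,t})\big).$$
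We have $|g_{i,t}(b)|\le\omega_i(b)\le1$, with $\omega_i$ computed at $x_t$. Thus $\mathbf Q=\Lambda\mathbf P$ is a probability law. Under it, the sign $\xi_{i,t}$ has conditional mean $g_{i,t}(a_{i,t})$, and all other conditional laws are unchanged.

Under $\mathbf Q$, the mean payoff of player $i$ for action $b$ is therefore $u_i^\Phi(s,b,x_{-i,t})$ plus a term that depends only on the past. By Lemma 1, the expected empirical distribution under $\mathbf Q$ is a $\delta$-CE of $u^\Phi(s,\cdot)$.

Under $\mathbf P$, given the past, the square of the round-$t$ factor of $\Lambda$ has mean
$$\prod_i\Big(1+\sum_bx_{i,t}(b)\,g_{i,t}(b)^2\Big)\le\sqrt S$$
by Lemma 3. Hence
$$E_{\mathbf Q}\Lambda=E_{\mathbf P}\Lambda^2\le S^{T/2}.\tag{3}$$

**One support for all potentials.** Put $\Lambda_0=4HS^{T/2}/\delta$. Perform $\lceil4J'\Lambda_0\rceil$ blind runs at each state, with $J'$ chosen below. Let $\mathcal A_s$ be the set of joint actions that occur at $s$. We claim that, with probability at least $7/8$,
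$$\text{for every }s\text{ and }\Phi,\text{ the game }u^\Phi(s,\cdot)\text{ has a }4\delta\text{-CE supported on }\mathcal A_s.\tag{4}$$

Fix $s$ and $\Phi$, and imagine marking each run with probability $\Lambda\mathbf 1\{\Lambda\le\Lambda_0\}/\Lambda_0$. By (3), $\mathbf Q(\Lambda>\Lambda_0)\le\delta/(4H)$. Each run is thus marked with probability at least $1/(2\Lambda_0)$. By the Chernoff bound, at least $J'$ runs are marked, except with probability $e^{-J'/4}$.

Marked runs are independent and have the law $\mathbf Q(\cdot\,|\,\Lambda\le\Lambda_0)$, which is within $\delta/(4H)$ of $\mathbf Q$ in total variation. Their expected average gains are therefore at most $2\delta$. By Hoeffding's inequality, the empirical distribution of the first $J'$ marked runs is a $3\delta$-CE, except with probability $nm^me^{-J'\delta^2/(8H^2)}$.

Take a grid of at most $(2H/\delta+2)^{nS}$ potentials that approximates every potential within $\delta/2$. Rounding to the grid changes a gain by at most $\delta$. A union bound over the grid and the states proves (4) for some
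$$J'=O\big((H/\delta)^2(nS\ln(H/\delta)+m\ln m)\big).$$

**Solving on the support.** Consider each pair $(s,a)$ in which $a$ belongs to $\mathcal A_s$ or differs from a member of $\mathcal A_s$ in one coordinate. Take $O((H/\delta)^2(S+n\ln m))$ fresh samples at each pair. With probability at least $7/8$, all empirical rewards are accurate within $\delta/2$, and all empirical transition distributions are accurate within $\delta/(2H)$ in $\ell_1$. The empirical version $\hat u^\Phi$ of (1) is then within $\delta$ of $u^\Phi$ on these pairs, for all $\Phi$ at once.

Let $\mathcal C_s(\Phi)$ be the set of $6\delta$-CE of $\hat u^\Phi(s,\cdot)$ supported on $\mathcal A_s$. It is determined by the samples, it is convex, and it is nonempty by (4). The correspondence
$$\Phi\ \longmapsto\ \Big\{\big(\Phi_i(s)+\hat u_i^\Phi(s,\sigma_s)\big)_{i,s}\ :\ \sigma_s\in\mathcal C_s(\Phi)\text{ for all }s\Big\}$$
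maps $[-H,H]^{nS}$ into itself and has convex values and a closed graph. Kakutani's theorem gives $\Phi$ and $\sigma_s\in\mathcal C_s(\Phi)$ with $\hat u_i^\Phi(s,\sigma_s)=0$ for all $i,s$. These conditions form a finite system of polynomial inequalities, so the algorithm can solve them without further samples.

Lemma 2, with $\delta_1=8\delta$ and $\delta_2=\delta$, shows that $\sigma$ is an $\varepsilon$-CE. We may also skip the blind runs and take $\mathcal A_s=A$, in which case (4) holds because every matrix game has a CE. Therefore
$$N_{\rm CE}\le\operatorname{poly}(n,m,S,H,1/\varepsilon)\cdot\min\{m^n,\ S^{T/2}\},\qquad T=O(H^4m^2\ln m/\varepsilon^2).\qquad\square$$

### 3.3 Proof of the Lower Bound without Shaping

Given a map $f$ as in the Fact, we build a game with actions $\pm1$. Duplicate actions, dummy players and unreachable absorbing states can be added afterwards. The game has a distinguished state $s^*$ at which the joint action encodes a vector $X\in[-1,1]^d$. Only the rewards at $s^*$ depend on $f$.

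Let $\sigma$ be an $\varepsilon$-CCE and put $y=E f(X)$, with the expectation under $\sigma_{s^*}$. Each of our constructions will ensure that
$$E\|X-y\|\le\rho/(3\lambda).\tag{5}$$
The vector $x=EX$ can be read off from $\sigma$, and (5) gives
$$\|f(x)-x\|\le\lambda E\|x-X\|+\|y-x\|\le(2\lambda+1)E\|X-y\|\le\rho .$$
So an equilibrium yields an approximate fixed point. We must achieve (5) with $d=\Omega(\mathcal E)$. We use three constructions, for two states, few states and many states.

Set $K=500\lambda$. Fix an integer $M\ge\max\{8,1/\gamma\}$ with
$$\max\{2K/M,\ 4/\sqrt M\}\le\rho/(3\lambda).$$
Every game below has an absorbing sink with zero rewards. We specify a transition to any other state by its *weight* $\gamma P(s'|s,a)$, and the remaining probability goes to the sink. The total weight leaving a state will be at most $1/M\le\gamma$, so the probabilities are valid. All values then lie in $[-2,2]$. If the weight leaving $s$ is at most $\beta$, a value at $s$ is within $2\beta$ of the expected immediate reward. Rewards that we do not mention are zero.

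#### 3.3.1 One-Step Gains and Registers

Give player $p$ a *target* action $t_p(s)$ in each state. Let $U_p$ be its value when it plays its targets and the others follow $\sigma$. Call $\gamma\sum_{s'}P(s'|s,a)U_p(s')$ its *continuation* at $(s,a)$. Let $\Gamma_p(s)$ be the expected increase in its reward plus continuation when $a\sim\sigma_s$ and $a_p$ is replaced by $t_p(s)$.

**Lemma 4.** *Suppose the weight leaving every state is at most $\beta\le1/2$. Let $\mathcal N$ be a set of players with $\sum_{p\in\mathcal N}\Gamma_p\ge-G$ at every state, where $G\ge0$. Then $\sum_{p\in\mathcal N}\Gamma_p\le|\mathcal N|\varepsilon+2\beta G$ at every state.*

*Proof.* Let $F=\sum_{p\in\mathcal N}(U_p-V_p^\sigma)$, and let $P_\sigma$ be the transition matrix under $\sigma$. The Bellman equations give $F=\sum_p\Gamma_p+\gamma P_\sigma F$, and $F=0$ at the sink. Hence $F\ge-G/(1-\beta)\ge-2G$. Also $F\le|\mathcal N|\varepsilon$, since $\sigma$ is an $\varepsilon$-CCE. Substitute both bounds in $\sum_p\Gamma_p=F-\gamma P_\sigma F$. $\square$

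For a positive integer $Q$, let $\Theta_Q=\{-1+(2l-1)/Q:1\le l\le Q\}$. With $\operatorname{sgn}(0)=1$, every $w\in[-1,1]$ is within $1/Q$ of $Q^{-1}\sum_{\theta\in\Theta_Q}\operatorname{sgn}(w-\theta)$.

A *register* of resolution $Q$ on a set $I$ of coordinates consists of $2Q|I|$ players. They are indexed by $p=(j,\theta,\tau)\in I\times\Theta_Q\times\{\pm1\}$. The register *displays* the vector
$$X_j=\frac1Q\sum_\theta a_{(j,\theta,+1)},\qquad j\in I .$$
The set $I$ is divided into blocks of $q$ coordinates. If $Z$ is the sum of the actions of the $2Qq$ players of a block, the *signal* of that block is
$$\varphi=\max\{-1,\min\{1,Z/W\}\},\qquad W=4Q\sqrt q .$$
In a state where the register is *active*, each player $p$ of the block receives the penalty $-(\alpha/Q)a_p\varphi$, where $\alpha>0$ is a parameter. A player's action affects its own reward only through this penalty. In other states, the register's actions have no effect. The same register may represent different sets $I$, of the same size, in different states.

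The penalty keeps $Z$ near zero, where each player has influence of order $1/\sqrt q$ on the signal. This is the source of the exponent $\varepsilon^{-2}$.

**Lemma 5.** *Let $w\in[-1,1]^d$, and give the players of a register the targets $t_p=\tau\operatorname{sgn}(w_j-\theta)$. Suppose that for every active state and joint action there is a nonnegative vector $e=(e_j)_{j\in I}$, with $\|e\|\le20\lambda/Q$, that has the following property. If player $(j,\theta,\tau)$ switches its action and so changes its block's signal by $\Delta$, then its continuation changes by*
$$\alpha\Delta\,[\tau(w_j-\theta)+e'],\qquad |e'|\le e_j .\tag{6}$$
*If $\varepsilon\le\alpha/(4Q^3\sqrt q)$, then $E\|X-w_I\|^2\le(K/Q)^2$ in every active state.*

*Proof.* Fix an active state and a joint action. Call $p$ *wrong* if $a_p\ne t_p$. Put $\mu_p=|w_j-\theta|$ and $\xi_j=e_j+1/Q$. The *loss* of a set of players is the sum of $\mu_p$ over its wrong members.

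When a wrong player switches, the signal changes by $t_p\Delta_p$ with $0\le\Delta_p\le2/W$. Its penalty changes by $(2\alpha/Q)a_p\varphi-(\alpha/Q)\Delta_p$. By (6), its reward plus continuation increases by at least
$$\frac{2\alpha}Qa_p\varphi+\alpha(\mu_p-\xi_j)\Delta_p\ \ge\ \frac{2\alpha}Qa_p\varphi+\frac\alpha2\mu_p\Delta_p-\frac{2\alpha}W\Big(\xi_j-\frac{\mu_p}2\Big)_+ .\tag{7}$$
The targets in a block sum to zero, so the sum of $2a_p$ over its wrong players is $Z$. The first two terms on the right of (7) therefore sum over the block to
$$\frac\alpha QZ\varphi+\frac\alpha2\sum_{p\text{ wrong}}\mu_p\Delta_p .\tag{8}$$
Both terms of (8) are nonnegative. We claim that (8) is at least $\alpha/W$ times the loss of the block.

- If $|Z|\le W/2$, then $\Delta_p=2/W$ because $W\ge4$. The second term suffices.
- If $|Z|>W/2$, the first term is at least $\alpha W/(4Q)=(\alpha/W)\,4Qq$. The loss of the block is at most $4Qq$.

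At most $2Q\xi_j+1\le3Q\xi_j$ thresholds satisfy $|w_j-\theta|<2\xi_j$. Thus the terms $(\xi_j-\mu_p/2)_+$ of coordinate $j$ sum to at most $6Q\xi_j^2$. Let $\mathcal L$ be the loss of the whole register. Since $\|\xi\|\le21\lambda/Q$, we obtain
$$\sum_p\Gamma_p\ge\frac\alpha W(E\mathcal L-\mathcal L_0),\qquad \mathcal L_0=5292\lambda^2|I|/Q .$$
In inactive states $\Gamma_p=0$. Lemma 4, with $G=\alpha\mathcal L_0/W$, now gives
$$E\mathcal L\le2\mathcal L_0+2Q|I|\,\varepsilon W/\alpha\le10586\lambda^2|I|/Q .$$

Suppose that $\nu$ of the players $(j,\theta,+1)$ are wrong. Then $|X_j-w_j|\le(2\nu+1)/Q$. The $l$-th closest threshold to $w_j$ is at distance at least $(l-1)/Q$, so these players have loss at least $\nu(\nu-1)/(2Q)$. For integers $\nu\ge0$ we have $(2\nu+1)^2\le8\nu(\nu-1)+9$. Averaging over $j$ yields
$$E\|X-w_I\|^2\le\frac{16\,E\mathcal L}{Q|I|}+\frac9{Q^2}\le\frac{K^2}{Q^2}.\qquad\square$$

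#### 3.3.2 Two States

The states are $s^*$ and the sink. One register of resolution $M$, with all $d$ coordinates in one block and $\alpha=1/(8M)$, is active at $s^*$. The weight from $s^*$ to itself is $(1+\varphi)/(2M)$.

In addition to its penalty, player $(j,\theta,\tau)$ receives $\tau(f_j(X')-\theta)/4$. Here $X'$ is the displayed vector with $a_{(j,\theta,+1)}$ replaced by $0$. This payment does not depend on the player's own action, and the Lipschitz condition gives $|f_j(X')-f_j(X)|\le\lambda/M$.

It follows that $4U_p(s^*)$ is within $(\lambda+4\alpha+8)/M\le10\lambda/M$ of $\tau(y_j-\theta)$. A change $\Delta$ in the signal changes the continuation by $\alpha\Delta\cdot4U_p(s^*)$. So (6) holds with $w=y$, and Lemma 5 gives (5) provided that
$$d\le(32M^4\varepsilon)^{-2}.\tag{9}$$
The game has $2Md$ players.

#### 3.3.3 Few States

We now use $L$ signals at once to increase $d$ by a factor of order $L$. The vector is assembled along a tree. Finer resolutions at greater depths keep the errors from accumulating.

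Let $D\ge1$ and put
$$L=K^D,\qquad g=K^9,\qquad M_h=MK^h .$$
Let $d$ be a multiple of $L^{10}$. Take a complete $g$-ary tree of depth $D$. The root holds all $d$ coordinates, and each internal node divides its coordinates equally among its children.

Besides the sink, the states are the root state $s^*$, a state $(v,z)$ for each non-root node $v$ and label $z\in\{\pm1\}^L$, and an *input state* $s_v$ for each leaf $v$.

For each depth $h$ there is one register of resolution $M_h$, called register $h$. It is active in the states of the nodes of depth $h$, where it represents that node's coordinates. Each input state $s_v$ has its own register of resolution $M$, active only there, on the coordinates of $v$. Different registers have different players. The transitions and the remaining rewards are as follows.

1. **Input state $s_v$.** The register has one block and $\alpha=1/(8M_D)$. The weight to $s^*$ is $(1+\varphi)/(2M_D)$. At $s^*$, its player $(j,\theta,\tau)$ receives $\tau(f_j(X)-\theta)/4$.
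2. **Leaf state $(v,z)$.** Register $D$ has one block and $\alpha=1/(8M_D)$. The weight to $s_v$ is $(1+\varphi)/(2M_D)$. At $s_v$, its player $(j,\theta,\tau)$ receives $\tau(X_j-\theta)/4$, where $X$ is the vector displayed at $s_v$.
3. **State of an internal node of depth $h$.** Register $h$ has $\alpha=1/(8gM_h)$. The coordinates of each child $v$ form $L$ equal blocks, with signals $\varphi_1,\dots,\varphi_L$. The weight to $(v,z)$ is $\pi(z)/(gM_h)$, where under $\pi$ the bits $z_\ell$ are independent with means $\varphi_\ell/2$. At $(v,z)$, its player $(j,\theta,\tau)$ with $j$ in block $\ell$ of $v$ receives $\tau z_\ell(X_j-\theta)/4$, where $X$ is the vector displayed at $(v,z)$.

Assume that
$$d\le L\,(32gM^4\varepsilon)^{-2}.\tag{10}$$
Register $h$ has block size $q\le d/(K^{8h}L)$ and $\alpha\ge1/(8gM_h)$. Hence
$$\frac{\alpha}{4M_h^3\sqrt q}\ge\frac{\sqrt{L/d}}{32gM^4}\ge\varepsilon ,$$
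as Lemma 5 requires. An input register has the same $q$ and $\alpha$ as register $D$ and a smaller resolution, so it also meets this requirement.

For an input register, (6) holds with $w=y$ and $e_j=8/M$. Let $y'\in[-1,1]^d$ be the concatenation of the mean displays at the input states. Lemma 5 gives $\|y'-y\|\le K/M$.

We show by downward induction on $h$ that register $h$ satisfies
$$E\|X-y'_I\|^2\le(K/M_h)^2\tag{11}$$
in each of its active states. For $h=D$, condition (6) holds with $w=y'$ and $e_j=8/M_D$, so Lemma 5 applies.

Let $h<D$, and fix an active state and a joint action. Write $\bar X(v,z)$ for the mean display at $(v,z)$. For $j$ in block $\ell$ of a child $v$, let $Y_j$ be the mean of $\bar X_j(v,z)$ when $z_\ell$ is uniform and the other bits follow $\pi$.

A change $\Delta$ in $\varphi_\ell$ changes the probability of $z_\ell=1$ by $\Delta/4$. Also, $U_p(v,z)$ is within $2/M_{h+1}$ of $\tau z_\ell(\bar X_j(v,z)-\theta)/4$. Therefore (6) holds with $w=y'$ and
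$$e_j=|Y_j-y'_j|+8/M_{h+1}.$$
Each value of $z_\ell$ has probability at least $1/4$ under $\pi$, so the law that defines $Y_j$ is at most $2\pi$. Jensen's inequality gives $(Y_j-y_j')^2\le2E_\pi(\bar X_j(v,z)-y_j')^2$. By the induction hypothesis, the average of this over $j$ is at most $2(K/M_{h+1})^2=2/M_h^2$. Thus $\|e\|\le10/M_h$, and Lemma 5 proves (11).

At the root, we get $E\|X-y\|\le2K/M$, which gives (5). The game has at most $6Md$ players. Since $L\ge500$, it has at most $2+L^9(1+2^{L+1})\le4^L$ states.

#### 3.3.4 Many States

The tree requires $L^{10}\le d$, which conflicts with (10) when $L$ is very large compared with $1/\varepsilon$. In that range we have enough states to give every player a separate influence.

**Lemma 6.** *Let $k\ge1$ and $0<\eta\le1$. There are a set $\mathcal Z$ with $|\mathcal Z|\le100k\eta^{-4}e^{2\eta^2k}$, functions $\chi_1,\dots,\chi_k:\mathcal Z\to\{\pm1\}$, and subprobability distributions $\Pi(\cdot|b)$ on $\mathcal Z$ for $b\in\{\pm1\}^k$, with the following property. When $b_i$ changes from $-1$ to $+1$, the change in $\Pi(z|b)$ is zero or has sign $\chi_i(z)$, and the total change in $\ell_1$ lies in $[\eta/2,2\eta]$.*

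*Proof.* For uniform $\chi\in\{\pm1\}^k$, let
$$w_b(\chi)=\prod_i(1+\eta b_i\chi_i),\qquad \bar w_b=\min\{w_b,\Lambda_1\},\qquad \Lambda_1=4e^{\eta^2k}/\eta .$$
Then $Ew_b=1$ and $E(w_b-\bar w_b)\le Ew_b^2/\Lambda_1\le\eta/4$.

Let $b$ and $b'$ differ only at $i$, with $b_i=+1$. The difference $w_b-w_{b'}$ is zero or has sign $\chi_i$, and its mean absolute value is $2\eta$. Truncation preserves the sign condition and gives $3\eta/2\le E|\bar w_b-\bar w_{b'}|\le2\eta$.

Draw $|\mathcal Z|=\lceil6k\Lambda_1^2/\eta^2\rceil$ independent points $\chi(z)$. Consider the functions $\bar w_b$ and, for neighbors $b,b'$, the functions $|\bar w_b-\bar w_{b'}|$. By Hoeffding's inequality, all their sample means are within $\eta/2$ of their expectations, except with probability $2(k+1)2^ke^{-3k}<1$. Fix such a sample and set $\Pi(z|b)=\bar w_b(\chi(z))/(2|\mathcal Z|)$. $\square$

Put $k=Md$, $\beta=1/(64M)$ and $\eta=1024M^2\varepsilon$, and assume that $\eta\le1/M$. Number the pairs $(j,\theta)$, with $j\le d$ and $\theta\in\Theta_M$, as bits $i=1,\dots,k$. Each bit has three players: a *reader*, an *even copier* and an *odd copier*.

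Stage $h\le k$ consists of the states $(h,z)$ for $z\in\mathcal Z$, and stage $k+1$ is $s^*$. At stage $h$, each bit $b_i$ with $i<h$ is the action of its copier with the parity of $h$. If $h\le k$, the bit $b_h$ is the action of its reader. Transitions and rewards are as follows.

- For $h\ge2$, the weight from stage $h$ to $(h-1,z)$ is $\frac\beta2\Pi(z\,|\,b_1,\dots,b_{h-1},1,\dots,1)$.
- For $h\le k$, the weight from stage $h$ to $s^*$ is $\frac\beta2\mathbf 1\{b_h=1\}$.
- At $(h,z)$, for each $i\le h$, the copier of bit $i$ with the parity of $h+1$ receives $\chi_i(z)b_i$.
- At $s^*$, let $X_j=M^{-1}\sum_\theta b_{(j,\theta)}$. The reader of $(j,\theta)$ receives $(f_j(X)-\theta)/2$.

No player's action affects its own immediate reward. Give the three players of bit $i=(j,\theta)$ the target $t_i=\operatorname{sgn}(y_j-\theta)$. Call the bit *clear* if $|y_j-\theta|\ge1/M$. At most one bit per coordinate is not clear. We claim that a clear bit satisfies
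$$\Pr(b_i\ne t_i)\le1/M\tag{12}$$
in every state of every stage $h\ge i$.

For the reader, $t_iU_p(s^*)\ge1/(2M)-2\beta\ge1/(4M)$. Hence $\Gamma_p\ge\frac{\beta}{8M}\Pr(b_i\ne t_i)$ at stage $i$, and $\Gamma_p=0$ elsewhere. Lemma 4, with $G=0$, bounds this probability by $8M\varepsilon/\beta=\eta/2$. This proves (12) for $h=i$.

Suppose (12) holds at stage $h-1\ge i$, and let $p$ be the copier of bit $i$ that acts at stage $h$. For every $z$,
$$t_i\chi_i(z)\,U_p(h-1,z)\ge1-2/M-2\beta\ge1/2 .$$
By Lemma 6, $\Gamma_p\ge\frac{\beta\eta}8\Pr(b_i\ne t_i)$ at stage $h$. The same lemma and $|U_p|\le2$ give $\Gamma_p\ge-2\beta\eta$ at every state. Lemma 4 yields
$$\Pr(b_i\ne t_i)\le\frac{8\varepsilon}{\beta\eta}+32\beta=\frac1M ,$$
which completes the induction.

The expected fraction of bits at $s^*$ that differ from their targets is thus at most $2/M$. Hence $E\|X-y\|\le2\sqrt{2/M}+1/M\le4/\sqrt M$, which gives (5). The game has $3Md$ players. Using $(\eta^2k)^2\le e^{\eta^2k}$, its number of states is
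$$2+k|\mathcal Z|\le102\,\eta^{-8}e^{3\eta^2k}\le\varepsilon^{-8}e^{3\eta^2k}.\tag{13}$$

#### 3.3.5 Choice of the Dimension

Let $L^*=\min\{\varepsilon^2n,\log_4S\}$, so that $\mathcal E\le2L^*\varepsilon^{-2}$. There are three cases.

- If $S\ge\varepsilon^{-9}$, use Section 3.3.4 with the largest $d$ such that $Md\le\min\{n/3,\ \ln S/(27\eta^2)\}$. By (13), the game has at most $S$ states.
- If $S<\varepsilon^{-9}$ and $L^*<K$, use Section 3.3.2 with the largest $d\le n/(2M)$ that satisfies (9).
- If $S<\varepsilon^{-9}$ and $L^*\ge K$, use Section 3.3.3. Let $L$ be the largest power of $K$ not exceeding $L^*$, and let $d$ be the largest multiple of $L^{10}$ that satisfies (10). Since $L=O(\log(1/\varepsilon))$, rounding to a multiple loses at most a factor of two for small $\varepsilon$. The game has at most $L\varepsilon^{-2}\le n$ players and $4^L\le S$ states.

In each case $d=\Omega(\mathcal E)$, and $d$ is large when $n_0$ is large and $\varepsilon_0$ is small. One sample of the game can be simulated with at most $Md$ queries to $f$. By (5) and the Fact, an algorithm that outputs an $\varepsilon$-CCE with probability at least $2/3$ needs $2^{c_0d}/(Md)\ge e^{c\mathcal E}$ samples. This completes the proof of Theorem 1. $\square$

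### 3.4 Selecting the Potential

Lu et al. (2011) recommend a potential close to an equilibrium value function. By (2) and Lemma 2, $\Phi^*$ is the value function of an approximate correlated equilibrium, namely the one that the learners produce on average when shaped by $\Phi^*$. This agreement with the learners matters. The exact value of an arbitrary Nash equilibrium can be of little use.

**Corollary 1.** *Fix $m$ and $\gamma$, and let $S=2$ and $\varepsilon=n^{-1/2}$. Suppose an algorithm is given the exact value function of an arbitrary stationary Nash equilibrium. It still needs $e^{\Omega(n)}$ samples in the worst case to output an $\varepsilon$-CCE with probability $3/4$.*

*Proof.* Take a two-state game from the lower bound for accuracy $2\varepsilon$. Draw $a^*\in A$ uniformly, and form a modified game in which $a^*$ pays every player $1$ in both states. Always playing $a^*$ is a Nash equilibrium of the modified game, with constant value $H$.

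Give the algorithm the constant $H$ and run it on the original game. We may assume that it takes at most $2^{n/2}$ samples. With probability $1-o(1)$, it never samples $a^*$ and so behaves as it would on the modified game. By Markov's inequality, with probability $1-o(1)$ its output also puts mass at most $2^{-n/2}$, in each state, on the joint actions within one coordinate of $a^*$.

In that event, all values under the output and its unilateral deviations differ between the two games by at most $2H\,2^{-n/2}$. For large $n$, the output is therefore a $2\varepsilon$-CCE of the original game with probability at least $2/3$. Section 3.3 gives the bound. $\square$

The potential $\Phi^*$ has to be regarded as prior knowledge. Any procedure that found it from samples could be followed by myopic learning, and the lower bound would apply to the two together.

## 4. Conclusion

Policy invariance says that potential-based shaping is safe in a general-sum stochastic game. In this note we determined how many samples it can save when the goal is a stationary correlated equilibrium, the learner has a simulator, and the discount factor and action sets are fixed. A suitable potential always lets myopic, independent learners succeed with $O(S\varepsilon^{-4}\log(nS))$ samples. Without one, the worst-case cost is $\exp(\Theta(\min\{n,\varepsilon^{-2}\log S\}))$, up to a polynomial factor.

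The upper bound without shaping concerns samples and not running time. The lower bound applies to Nash equilibria as well, but the two positive results do not. The sharp dependence of the exponent on the number of actions and on the discount factor remains open.
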